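# A short proof that smooth boosting learns decision lists and linear threshold functions under unconcentrated distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio showed that smooth boosting learns decision lists and sparse linear threshold functions from few examples, provided that the distribution of the relevant variables has small $L_2$-norm. We give a short, elementary proof of both results. For decision lists, a one-line recurrence suffices. For linear threshold functions, we take integer weights of least total magnitude and show that if no literal or constant were a good weak hypothesis, the pigeonhole principle would produce smaller weights. The argument uses no prior bound on the size of the weights, no Gaussian approximation and no case analysis of how the weights decay. It also improves the dependence on the accuracy and on the $L_2$-norm from exponential to quasipolynomial.

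## 1 Introduction

A decision list of length $k$ is specified by literals $\ell_1,\dots,\ell_k$ over $x\in\{-1,1\}^n$ and outputs $b_1,\dots,b_{k+1}\in\{-1,1\}$. Its value is $b_i$ if $\ell_i$ is the first literal that $x$ satisfies, and $b_{k+1}$ if $x$ satisfies none [17]. Decision lists are a special case of *linear threshold functions*, which have the form $\mathrm{sgn}(w_0+w_1x_1+\cdots+w_nx_n)$ with real weights $w_i$.

Blum [1] asked whether decision lists can be learned in polynomial time from $\mathrm{poly}(k,\log n)$ examples. Under arbitrary distributions, Winnow [13] uses $2^{O(k)}\log n$ examples, and the algorithm of Klivans and Servedio [12] lowers this to $2^{\tilde O(k^{1/3})}\log n$ at the cost of superpolynomial time. Long and Servedio [14] gave a positive answer for distributions that are not too concentrated, and extended it to linear threshold functions. This paper gives a simpler proof of their two theorems.

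**The approach and results.** The learner is Algorithm $A$ of [14], a smooth booster whose weak hypotheses are literals and constants. It is described in Section 6.

Let the target $f:\{-1,1\}^n\to\{-1,1\}$ have $k$ relevant variables. For a distribution $\mathcal D$ over $\{-1,1\}^n$, write $\mathcal D^{rel}$ for its marginal on those variables. Let $\mathcal U_k$ be uniform over $\{-1,1\}^k$, and put

$$\tau=\frac{\|\mathcal D^{rel}\|_2}{\|\mathcal U_k\|_2}=2^{k/2}\Big(\sum_x \mathcal D^{rel}(x)^2\Big)^{1/2}.$$

Examples are drawn from $\mathcal D$ and labeled by $f$. Throughout, $0<\epsilon,\delta\le 1/2$.

**Theorem 1** *If $f$ is a decision list, then with probability at least $1-\delta$ Algorithm $A$ outputs a hypothesis with error at most $\epsilon$ under $\mathcal D$. It uses $\mathrm{poly}(\log n,\tau,\frac1\epsilon,\log\frac1\delta)$ examples and $\mathrm{poly}(n,\tau,\frac1\epsilon,\log\frac1\delta)$ time.*

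**Theorem 2** *If $f$ is a linear threshold function, then the same guarantee holds with $\mathrm{poly}(k,\log n,K,\log\frac1\delta)$ examples and $\mathrm{poly}(n,K,\log\frac1\delta)$ time, where $K=2^{O(\log^2(\tau/\epsilon))}$.*

Theorem 2 is stated in [14] with the larger value $K=2^{\tilde O((\tau/\epsilon)^2)}$.

**Relation to Previous Work.** Boosting single literals was analyzed by Jackson and Craven [11]. The plan of using smoothness to keep the boosted distributions unconcentrated is from [14], and we retain it. What we replace is the proof that a good weak hypothesis exists.

For threshold functions, that proof (Lemma 5 of [14]) has three cases. It draws on weight bounds of Håstad (see [18]) and of Muroga et al. [15], on inequalities of Hoeffding and Petrov [16], and on an argument from [18]. It gives advantage $k^{-2}2^{-\tilde O(1/\eta^2)}$ and is applied with $\eta=\epsilon^2/(4\tau^2)$. As written, it therefore yields $K=2^{\tilde O((\tau/\epsilon)^4)}$, and more is needed to reach the stated bound.

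Later work treats the related problems of approximating a threshold function to error $\eta$, either with small weights or from its Chow parameters. Diakonikolas and Servedio [4] introduced the strategy of choosing a representation for its anti-concentration. They simplified the proof of the $2^{\tilde O(1/\eta^2)}$ bound of [18], and reached $2^{\tilde O(1/\eta^{2/3})}$ using linear programming and an inequality of Halász. De et al. [2] reached $2^{O(\log^3(1/\eta))}$ by combining an iterative geometric argument of Goldberg [8] with a critical-index analysis. Closest to our proof is a step of Diakonikolas and Kane [3], who rescale a poorly anti-concentrated polynomial until it is nearly integral, inside an iteration of the same kind.

Our ingredients are known ideas, and we prove each in the form needed. Lemma 3 is essentially one step of the weight reduction of Frank and Tardos [7]; see Håstad [10] for recent work on shrinking representations. Lemma 4 joins Erdős's Littlewood–Offord bound [6] with an interval version of the "zeroth inverse theorem" of Tao and Vu [19, Proposition 2.3], who also use the two together. Inequality (1) is the discriminator argument of [9], as used in [14]. Our contribution is to apply these ideas to a *minimum-weight* representation, where a single subtraction takes the place of the case analysis and the iteration.

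## 2 Smooth boosting

The *advantage* of a $\pm1$-valued hypothesis $h$ under a distribution $\mathcal D'$ is $\mathbf E_{\mathcal D'}[fh]$. We call $\mathcal D'$ *$\kappa$-smooth* if $\mathcal D'(x)\le\kappa\,\mathcal D(x)$ for every $x$. As in [14], the booster enters only through the following standard guarantee.[^1]

**Fact 1 (MadaBoost [5])** *Given $\epsilon$, $\delta$ and $\gamma\in(0,1]$, there are $\kappa=O(1/\epsilon)$ and $T=O(1/(\epsilon\gamma^2))$ for which the following holds. Suppose that a weak learner, given $s$ examples from any $\kappa$-smooth distribution, returns with probability at least $1-\delta/(2T)$ a hypothesis with advantage at least $\gamma$ under that distribution. Then with probability at least $1-\delta$ the booster, after at most $T$ calls to the weak learner, outputs a hypothesis with error at most $\epsilon$ under $\mathcal D$. It uses $\mathrm{poly}(s,\frac1\epsilon,\frac1\gamma,\log\frac1\delta)$ examples, evaluations of weak hypotheses and arithmetic operations.*

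## 3 Small sets and the $L_2$-norm

Rename the variables so that $x_1,\dots,x_k$ are the relevant ones. View $f$ as a function on $\{-1,1\}^k$, and set $x_0=1$. For a distribution $\mathcal P$ over $\{-1,1\}^k$, the best advantage of a relevant literal or a constant is

$$\mathrm{adv}(\mathcal P)=\max_{0\le i\le k}\big|\mathbf E_{\mathcal P}[f(x)x_i]\big|.$$

For an integer $r\ge1$, call $\mathcal P$ *$r$-spread* if every set $E$ with $\mathcal P(E)\ge1/2$ has $\mathcal U_k(E)>2^{-r}$.

**Lemma 1** *If $\mathcal D'$ is $\kappa$-smooth and $2^r>4\kappa^2\tau^2$, then the marginal $\mathcal P$ of $\mathcal D'$ on the relevant variables is $r$-spread.*

**Proof:** By Cauchy–Schwarz,

$$\mathcal P(E)\le\kappa\,\mathcal D^{rel}(E)\le\kappa\,\|\mathcal D^{rel}\|_2\sqrt{|E|}=\kappa\tau\sqrt{\mathcal U_k(E)}.$$

So $\mathcal P(E)\ge1/2$ implies $\mathcal U_k(E)\ge1/(4\kappa^2\tau^2)>2^{-r}$. ∎

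## 4 Weak hypotheses for decision lists

**Lemma 2** *If $f$ is a decision list and $\mathcal P$ is $r$-spread, then $\mathrm{adv}(\mathcal P)\ge2^{-r-1}$.*

**Proof:** After removing redundant rules we may assume that $\ell_i$ tests $x_i$ for $i=1,\dots,k$. Let $\ell_{k+1}$ be the condition that always holds. Put $\gamma=\mathrm{adv}(\mathcal P)$, and let $p_i$ be the probability under $\mathcal P$ that at least one of $\ell_1,\dots,\ell_i$ holds, with $p_0=0$.

The inputs whose first satisfied condition is $\ell_i$ have mass $p_i-p_{i-1}$, and $f=b_i$ on them. The other inputs satisfying $\ell_i$ have mass at most $p_{i-1}$. Since the indicator $\mathbf 1_{\ell_i}$ is $(1\pm x_i)/2$ or $1$,

$$\gamma\ \ge\ \mathbf E_{\mathcal P}[b_i f\,\mathbf 1_{\ell_i}]\ \ge\ p_i-2p_{i-1}.$$

By induction $p_i\le(2^i-1)\gamma$. Now take $i=\min(r,k+1)$. The inputs satisfying none of $\ell_1,\dots,\ell_i$ have uniform measure at most $2^{-r}$, so $1/2<p_i\le2^r\gamma$. ∎

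## 5 Weak hypotheses for linear threshold functions

Say that $w\in\mathbf Z^{k+1}$ *represents* $f$ if $f(x)\,(w\cdot x)>0$ for every input $x=(1,x_1,\dots,x_k)$. Every linear threshold function has such a representation: move the threshold slightly to remove ties, perturb the weights to rationals, and clear denominators.

Fix a representation $w$ that minimizes $\|w\|_1$, and let $W=\max_i|w_i|$. Write $\langle z\rangle$ for the distance from $z$ to the nearest multiple of $W$, so that $\langle z\pm z'\rangle\le\langle z\rangle+\langle z'\rangle$ and $\langle z\rangle\le|z|$.

Minimality prevents any small multiple of $w$ from being close to zero modulo $W$.

**Lemma 3** *For every integer $q\ge1$ we have $\sum_{i=0}^k\langle qw_i\rangle\ge W-q$.*

**Proof:** Otherwise $qw=Wv+e$ with $v\in\mathbf Z^{k+1}$ and $\|e\|_1<W-q$. Here $v\ne0$, because $\|qw\|_1\ge W$. The integer vector $w'=w-v$ satisfies

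$$qw'=(W-q)v+e.$$

Let $y\in\{-1,0,1\}^{k+1}$. If $v\cdot y=0$, then $w'\cdot y=w\cdot y$. If $v\cdot y\ne0$, then $|(W-q)\,v\cdot y|\ge W-q>|e\cdot y|$, so $w'\cdot y$ is nonzero and has the sign of $v\cdot y$. The sum $w\cdot y=w'\cdot y+v\cdot y$ then has the same sign as $w'\cdot y$ and strictly larger magnitude.

Letting $y$ range over the inputs shows that $w'$ represents $f$. Letting $y$ range over the unit vectors shows that $\|w'\|_1<\|w\|_1$, since $v\neq0$. This contradicts the choice of $w$. ∎

On the other hand, if $w\cdot x$ is often small, then a few of the weights approximately generate all the others.

**Lemma 4** *Let $\Delta>0$, and suppose that $\Pr_{\mathcal U_k}[\,|w\cdot x|<\Delta\,]\ge2^{-r}$. Then:*

*(a) At most $4^r$ indices $i$ have $|w_i|\ge\Delta$.*

*(b) There is a set $S$ of at most $r$ indices such that every $w_i$ is within $\Delta$ of some sum $\sum_{j\in S}a_jw_j$ with $a_j\in\{-1,0,1\}$.*

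**Proof:** Let $B=\{y\in\{-1,1\}^{k+1}:|w\cdot y|<\Delta\}$. Since $B=-B$, the hypothesis says that $B$ has density at least $2^{-r}$ in $\{-1,1\}^{k+1}$.

(a) Let $g(y)$ be $0$ on $B$ and $\mathrm{sgn}(w\cdot y)$ elsewhere, and suppose that $|w_i|\ge\Delta$. Pair up the points that differ only in coordinate $i$. Changing $y_i$ from $-\mathrm{sgn}(w_i)$ to $\mathrm{sgn}(w_i)$ increases $w\cdot y$ by at least $2\Delta$. So this change never decreases $g$, no pair lies inside $B$, and $g$ increases by $1$ on each of the $|B|$ pairs that meet $B$. Hence $|\mathbf E[g(y)y_i]|\ge|B|/2^{k+1}\ge2^{-r}$ for uniform $y$. The functions $y_i$ are orthonormal, so $\sum_i\mathbf E[g(y)y_i]^2\le\mathbf E[g^2]\le1$, and (a) follows.

(b) Let $S$ be a maximal set of indices, possibly empty, such that $|\sum_{j\in S}a_jw_j|\ge\Delta$ for every nonzero $a\in\{-1,0,1\}^S$. If two distinct points $y$ agree outside $S$, their values $w\cdot y$ differ by at least $2\Delta$, so they cannot both lie in $B$. Thus $B$ has density at most $2^{-|S|}$, and $|S|\le r$.

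For $i\in S$ the claim is trivial. For $i\notin S$, maximality gives a nonzero $a\in\{-1,0,1\}^{S\cup\{i\}}$ with $|a_iw_i+\sum_{j\in S}a_jw_j|<\Delta$. The defining property of $S$ forces $a_i=\pm1$, which proves the claim. ∎

The pigeonhole principle now sets these two lemmas against each other.

**Lemma 5** *If $f$ is a linear threshold function and $\mathcal P$ is $r$-spread, then $\mathrm{adv}(\mathcal P)\ge\dfrac{1}{8^{r^2+1}(k+1)^2}$.*

**Proof:** Put $\gamma=\mathrm{adv}(\mathcal P)$ and $\Delta=2\,\mathbf E_{\mathcal P}|w\cdot x|$. Since $|w\cdot x|=f(x)\,(w\cdot x)$ is a positive integer,

$$2\ \le\ \Delta\ =\ 2\sum_{i=0}^k w_i\,\mathbf E_{\mathcal P}[f(x)x_i]\ \le\ 2(k+1)W\gamma. \tag{1}$$

Markov's inequality gives $\Pr_{\mathcal P}[\,|w\cdot x|<\Delta\,]\ge1/2$. As $\mathcal P$ is $r$-spread, Lemma 4 applies. Let $S$ be the set it provides.

Cut $[0,W)^S$ into at most $8^{r^2}$ boxes of side $W/8^r$. Two of the points $(tw_j\bmod W)_{j\in S}$, for $t=0,1,\dots,8^{r^2}$, fall in the same box. The difference $q$ of the two values of $t$ satisfies

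$$1\le q\le8^{r^2}\qquad\text{and}\qquad\langle qw_j\rangle\le W/8^r\ \text{ for all }j\in S.$$

By Lemma 4(b), every $i$ has $\langle qw_i\rangle\le q\Delta+rW/8^r$. By Lemma 4(a), all but at most $4^r$ indices have $\langle qw_i\rangle\le q|w_i|\le q\Delta$. Summing over $i$, and using Lemma 3 and $r/2^r\le1/2$, we get

$$W-q\ \le\ \sum_{i=0}^k\langle qw_i\rangle\ \le\ (k+1)q\Delta+4^r\cdot\frac{rW}{8^r}\ \le\ (k+1)q\Delta+\frac W2.$$

Together with (1), this gives $W\le4(k+1)q\Delta\le8(k+1)^2qW\gamma$. Cancel $W$ and use $q\le8^{r^2}$. ∎

## 6 Putting the pieces together

Algorithm $A$ takes as a parameter a lower bound $\gamma$ on the available advantage, and runs the booster of Fact 1 with $\gamma/2$ in place of $\gamma$. Its weak learner draws $s=O(\gamma^{-2}\log(nT/\delta))$ examples and returns the member of $\{\pm1,\pm x_1,\dots,\pm x_n\}$ with the largest empirical advantage.

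By a Chernoff bound and a union bound, with probability at least $1-\delta/(2T)$ all $2n+2$ empirical advantages are within $\gamma/4$ of their true values. In that event, if some candidate has advantage at least $\gamma$, the one returned has advantage at least $\gamma/2$. Hence, if every $\kappa$-smooth distribution admits such a candidate, Algorithm $A$ succeeds with probability at least $1-\delta$, using

$$\mathrm{poly}\big(\log n,\tfrac1\epsilon,\tfrac1\gamma,\log\tfrac1\delta\big)\ \text{examples and}\ \ \mathrm{poly}\big(n,\tfrac1\epsilon,\tfrac1\gamma,\log\tfrac1\delta\big)\ \text{time}. \tag{2}$$

Let $r$ be the least integer with $2^r>4\kappa^2\tau^2$, so that $2^r=O((\tau/\epsilon)^2)$. By Lemma 1, every $\kappa$-smooth distribution has an $r$-spread marginal on the relevant variables.

For a decision list, Lemma 2 lets us take $1/\gamma=2^{r+1}=O((\tau/\epsilon)^2)$. Substituting in (2) proves Theorem 1.

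For a linear threshold function, Lemma 5 lets us take

$$1/\gamma=8^{r^2+1}(k+1)^2=(k+1)^2\,2^{O(\log^2(\tau/\epsilon))}.$$

Since $k\le n$, substituting in (2) proves Theorem 2. ∎

## Footnotes

[^1]: For completeness, here is the usual potential argument for Fact 1, with the step size fixed at $\gamma/2$. Given weak hypotheses $h_1,\dots,h_t$, put $F_t=\frac\gamma2(h_1+\cdots+h_t)$, $M(z)=\min(1,e^{-z})$ and $\mu_t=\mathbf E_{\mathcal D}[M(fF_t)]$. The error of $\mathrm{sgn}(F_t)$ is at most $\mu_t$. The booster estimates $\mu_t$ to within $\epsilon/4$ by sampling, and outputs $\mathrm{sgn}(F_t)$ if the estimate is at most $3\epsilon/4$. Otherwise $\mu_t\ge\epsilon/2$, so the next distribution $M(fF_t)\mathcal D/\mu_t$ is $(2/\epsilon)$-smooth and can be sampled by rejection. Let $\phi(z)=\int_z^\infty M$. Since $\ln M$ is 1-Lipschitz, $\phi(z+u)\le\phi(z)-(u-u^2)M(z)$ for $|u|\le1$. A weak hypothesis with advantage at least $\gamma$ therefore lowers $\mathbf E_{\mathcal D}[\phi(fF_t)]$ by at least $\mu_t\gamma^2/4\ge\epsilon\gamma^2/8$. This potential starts at $1$ and stays positive, so there are at most $8/(\epsilon\gamma^2)$ stages.
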